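# The Dual Approach to Recursive Optimization: A Short Proof of the Contraction Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Messner, Pavoni and Sleet showed that, given three bounding functions, dual value iteration converges geometrically to the optimal dual value function. We give a short, self-contained proof. As in their argument, shocks are finite in number, primal states and constraint functions are bounded, and actions can be chosen history by history. The contraction requires only one of the bounding functions: a continuous, positively homogeneous function that the dual Bellman operator raises by a fixed margin on the unit sphere. When the other two are also homogeneous, the hypothesis that they enclose the optimal dual value function is redundant.

JEL codes: C61, D86.

Keywords: Duality, Dynamic Programming, Value Iteration, Thompson Metric.

## 1 Introduction

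Dynamic contracting and policy problems are often solved with Lagrange multipliers as state variables. Multipliers range over unbounded sets, so the usual sup-norm proof that value iteration converges is unavailable. Messner, Pavoni, and Sleet (2013), henceforth MPS, overcome this obstacle in their main result, Theorem 2. They place the optimal dual value function $D^*$ in an interval of functions. They then show that $D^*$ is the only fixed point of the dual Bellman operator $\mathbf B$ in that interval, and that iterates approach it geometrically in a Thompson metric.

Their proof derives the Bellman equation by interchanging an infimum and a supremum. It shows that the interval is invariant and complete, and that $\mathbf B$ is concave. It then combines two interpolations of value functions with Jensen's inequality and applies Banach's theorem.

This paper gives a more direct proof. Subtracting the lowest bounding function turns the dual into a minimization problem with non-negative costs. At a co-state of unit length, two facts hold:

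- every choice of multipliers costs at least $\varepsilon>0$ in the current period;
- setting all multipliers to zero ends the problem at a cost of at most some constant $M$.

The part of any updated value that depends on the continuation value is therefore at most the fraction $\rho=1-\varepsilon/M$. This fraction is a modulus of contraction, as two displayed inequalities show. The same two facts locate $D^*$.

The proof needs no invariant interval, concavity lemma, completeness lemma, fixed point theorem or inf-sup interchange. It uses no result of MPS. It also proves more than their theorem, since the contraction holds with a single modulus on a whole cone of homogeneous functions, convex or not.

Section 2 describes the dual problem and Section 3 derives its Bellman equation. Section 4 proves the contraction (Theorem 1), deduces the theorem of MPS (Theorem 2) and gives two examples. The Appendix contains two routine verifications.

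**Literature** The closest work is MPS, later published as Pavoni, Sleet, and Messner (2018). Our numbering and comparisons refer to the 2013 version. Its contraction argument builds on Thompson (1963), Rincón-Zapatero and Rodríguez-Palmero (2003) and Marinacci and Montrucchio (2010). We retain its metric and its standard proof of sub-linearity. Two further ingredients appear there in other roles. Formula (4) below occurs in the analysis of policies. Zero multipliers are used to show that $D^*$ is finite and to check upper bounds in examples.

Another route to uniqueness is the theory of monotone concave operators of Krasnosel'skii (1964) and Du (1990). Kikuchi, Nishimura, Stachurski, and Zhang (2021) apply it to cost minimization, and Jaśkiewicz and Nowak (2026) use the related property of strong subhomogeneity for recursive utility. An appeal to Du's theorem would move the convergence argument into that theorem. It would still require concavity, an invariant interval and an identification of the fixed point with $D^*$. Its rate is also stated in norm rather than in the metric of MPS.

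The individual devices used here are known. Modifying costs by a telescoping term is familiar as reward shaping (Ng, Harada, and Russell, 1999) and cost rotation (Diehl, Amrit, and Rawlings, 2011). Lincoln and Rantzer (2006) obtain geometric convergence of undiscounted value iteration by comparing continuation values with current costs. Inequality (9) below is a subhomogeneity estimate of the kind used in the theory of concave operators. Inequality (10) is the scalar case of the fact that positive translations contract the Thompson metric on bounded sets; see Liverani and Wojtkowski (1994) and Lee and Lim (2008). Our contribution is to show that, in the dual problem, one modified cost controls both $D^*$ and the range of $\mathbf B$, so that these elementary steps suffice.

For related recursive formulations, see Marcet and Marimon (2019), Bloise and Siconolfi (2022) and Shen, Kübler, and Zhou (2026).

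## 2 Decision Maker's Problem and Its Dual

**Shocks and Constraints** Let $\mathcal S$ be a finite set of shocks and $\mathcal A$ a set of actions. Let $\mathcal K\subset\mathbb R^{n_k}$ and $\mathcal V\subset\mathbb R^{n_v+1}$ be bounded sets of backward-looking and forward-looking states. All of these sets are non-empty. A current primal choice is $p=(a,k,v')\in\mathcal P=\mathcal A\times\mathcal K\times\mathcal V^{\mathcal S}$. The decision maker faces the constraints

$$k'=W^K[k,s,a],\qquad v=W[s,a,v'],\qquad H[k,s,a,v']\geq0,$$

where $H$ takes values in $\mathbb R^{n_h}$ and $W^K$, $W$ and $H$ are bounded.[^1]

[^1]: In MPS, $W[s,a,v']=W^V[s,a,M^V[s,a,v']]$. Their Assumption 2 confines $M^V$ to any box containing $\mathcal V$. Their Assumption 1 makes $W^V$ bounded at zero and uniformly Lipschitz in its last argument. Hence $W$ is bounded. Our $\delta$ is their $\bar\delta$.

**Multipliers** A co-state is $y=(q^K,q^V)\in\mathcal Y=\mathbb R^{n_k+n_v+1}$, and a dual state is $x=(s,y)\in\mathcal S\times\mathcal Y$. A current dual choice is $q=(q^H,y')\in\mathcal Q=\mathbb R^{n_h}_+\times\mathcal Y^{\mathcal S}$, where $y'(s')=(q^{K\prime}(s'),q^{V\prime}(s'))$. With discount factor $\delta\in(0,1)$, the current dual payoff is

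$$\begin{aligned}J(x;q,p)={}&-q^K\cdot k+q^V\cdot W[s,a,v']+q^H\cdot H[k,s,a,v']\\&+\delta\sum_{s'\in\mathcal S}\big\{q^{K\prime}(s')\cdot W^K[k,s,a]-q^{V\prime}(s')\cdot v'(s')\big\}.\end{aligned}$$

We use only two properties of $J$. It is linear in $(y,q)$, and there is a constant $\kappa$ such that

$$|J(x;q,p)|\leq\kappa(\|y\|+\|q\|).\tag{1}$$

**Processes and Values** Let $h$ range over finite shock histories, including the empty one, and let $|h|$ denote length. A dual process is a family $\theta=\{q_h\}$ in $\mathcal Q$ with $\sum_h\delta^{|h|}\|q_h\|<\infty$. These processes form a convex cone $\mathscr Q$. An initial state $x$ and a dual process determine states $x_h=(s_h,y_h)$ through

$$x_\emptyset=x,\qquad x_{hs'}=(s',y'_h(s')).$$

In particular, $\sum_h\delta^{|h|}\|y_h\|<\infty$.

A primal process is a family $\pi=\{p_h\}$ in $\mathcal P$. *Choices can be made history by history*: the set $\mathscr P$ of admissible primal processes is non-empty and is closed under changing $p_h$ at finitely many histories. The set of all primal processes is the leading case. MPS do not state this condition, but their proofs of Propositions 3 and 5 maximize history by history. Example 2 shows that their theorem can fail without it.

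The optimal dual value function is

$$D^*(x)=\inf_{\theta\in\mathscr Q}\ \sup_{\pi\in\mathscr P}\ \sum_h\delta^{|h|}J(x_h;q_h,p_h).\tag{2}$$

This is definition (12) of MPS, with the terms of their absolutely convergent Lagrangian grouped according to the choice $p_h$ that they involve.

## 3 Recursive Dual

Define

$$J^*(x;q)=\sup_{p\in\mathcal P}J(x;q,p),\qquad E_qD=\delta\sum_{s'\in\mathcal S}D(s',y'(s')).$$

By linearity and (1), $J^*$ is finite and is Lipschitz in $y$. The dual Bellman operator acts on functions $D:\mathcal S\times\mathcal Y\to[-\infty,\infty)$ by

$$\mathbf BD(x)=\inf_{q\in\mathcal Q}\{J^*(x;q)+E_qD\}.\tag{3}$$

It is monotone: $D_1\leq D_2$ implies $\mathbf BD_1\leq\mathbf BD_2$.

Each $p_h$ enters just one term of (2). The primal choices can therefore be eliminated at the outset, leaving an ordinary minimization problem.

**Proposition 1 (Value function).** *For every $x$,*

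$$D^*(x)=\inf_{\theta\in\mathscr Q}\sum_h\delta^{|h|}J^*(x_h;q_h),\tag{4}$$

*and $D^*=\mathbf BD^*$.*

*Proof.* Given in Appendix A. □

Call $D$ *homogeneous* if $D(s,\lambda y)=\lambda D(s,y)$ for all $\lambda>0$. Call it *convex* if each $D(s,\cdot)$ is convex, and *sub-linear* if it has both properties. A real-valued homogeneous function vanishes at $y=0$.

**Lemma 1.** *$D^*$ is sub-linear. If a real-valued $D$ is homogeneous (respectively, convex), then $\mathbf BD$ is homogeneous (respectively, convex).*

*Proof.* Given in Appendix A. □

## 4 Contraction

### 4.1 One bounding function

Let $\mathcal C=\{y\in\mathcal Y:\|y\|=1\}$. The following assumption is the part of Assumption 3 of MPS that involves only their lowest function $\underline{\underline D}$, here written $L$.

**Assumption 1 (Lower bound).** *There are a continuous homogeneous function $L:\mathcal S\times\mathcal Y\to\mathbb R$ and a number $\varepsilon>0$ such that $\mathbf BL>L+\varepsilon$ on $\mathcal S\times\mathcal C$.*

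Let $\mathscr H$ be the set of real-valued homogeneous functions $D$ for which $D-L$ lies between two positive constants on $\mathcal S\times\mathcal C$. The constants may depend on $D$. Equip $\mathscr H$ with the metric

$$d(D_1,D_2)=\sup_{\mathcal S\times\mathcal C}\big|\ln(D_1-L)-\ln(D_2-L)\big|.$$

This is the metric of MPS, whose normalizing denominators cancel. Convergence in $d$ implies pointwise convergence. Finally, set

$$M=\max_{x\in\mathcal S\times\mathcal C}\{J^*(x;0)-L(x)\},\qquad\rho=1-\frac{\varepsilon}{M}.$$

Taking $q=0$ in (3) gives $\mathbf BL\leq J^*(\cdot\,;0)$. Hence $M>\varepsilon$ and $\rho\in(0,1)$.

**Theorem 1.** *Under Assumption 1, $\mathbf B$ maps $\mathscr H$ into itself and*

$$d(\mathbf BD_1,\mathbf BD_2)\leq\rho\,d(D_1,D_2)\qquad\text{for all }D_1,D_2\in\mathscr H.$$

*The function $D^*$ belongs to $\mathscr H$ and is the only fixed point of $\mathbf B$ there. For all $D_0\in\mathscr H$ and $n\geq0$,*

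$$d(\mathbf B^nD_0,D^*)\leq\rho^n\,d(D_0,D^*).\tag{5}$$

*Proof.* **Step 1: Costs.** Define

$$c(x;q)=J^*(x;q)+E_qL-L(x).$$

For all $x=(s,y)$ and $q\in\mathcal Q$,

$$c(x;q)\geq\varepsilon\|y\|,\qquad c(x;0)\leq M\|y\|.\tag{6}$$

When $\|y\|=1$, these bounds follow from Assumption 1 and the definition of $M$. They extend to $y\neq0$ by scaling $(y,q)$, and to $y=0$ by continuity in $y$.

**Step 2: Values.** For $D\in\mathscr H$, subtracting $L(x)$ from (3) and (4) gives

$$\mathbf BD(x)-L(x)=\inf_{q\in\mathcal Q}\{c(x;q)+E_q(D-L)\},\tag{7}$$

$$D^*(x)-L(x)=\inf_{\theta\in\mathscr Q}\sum_h\delta^{|h|}c(x_h;q_h).\tag{8}$$

In (8) the terms in $L$ telescope. The rearrangement is valid because $|L(x_h)|$ is at most a constant times $\|y_h\|$, and $\sum_h\delta^{|h|}\|y_h\|<\infty$.

All terms on the right of (7) and (8) are non-negative. Keeping only the current cost bounds both infima below by $\varepsilon\|y\|$. Choosing $q=0$ or $\theta=0$ makes every other term vanish, and so bounds them above by $M\|y\|$. Since $\mathbf BD$ and $D^*$ are homogeneous by Lemma 1, both belong to $\mathscr H$.

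**Step 3: Contraction.** Let $D_1,D_2\in\mathscr H$ and $r=e^{d(D_1,D_2)}\geq1$. Fix $x\in\mathcal S\times\mathcal C$ and put $b_i=\mathbf BD_i(x)-L(x)$, labelled so that $b_2\leq b_1$. Step 2 gives $b_1\leq M$, while $\mathbf BD_2\geq\mathbf BL$ gives $b_2>\varepsilon$.

By homogeneity, $D_1-L\leq r(D_2-L)$ everywhere. Since $c(x;q)-\varepsilon\geq0$, equation (7) yields

$$\begin{aligned}b_1-\varepsilon&=\inf_q\{c(x;q)-\varepsilon+E_q(D_1-L)\}\\&\leq r\inf_q\{c(x;q)-\varepsilon+E_q(D_2-L)\}=r(b_2-\varepsilon).\end{aligned}\tag{9}$$

For $\varepsilon<t\leq M$ we have $t-\varepsilon\leq\rho t$. Therefore

$$\ln\frac{b_1}{b_2}=\int_{b_2}^{b_1}\frac{dt}{t}\leq\rho\int_{b_2}^{b_1}\frac{dt}{t-\varepsilon}=\rho\ln\frac{b_1-\varepsilon}{b_2-\varepsilon}\leq\rho\ln r.\tag{10}$$

Taking the supremum over $x$ proves the contraction inequality. Since $D^*=\mathbf BD^*$ by Proposition 1, iterating it gives (5). If $D_0\in\mathscr H$ is a fixed point, (5) forces $D_0=D^*$. □

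### 4.2 Three bounding functions

The rest of Assumption 3 of MPS is the following.

**Assumption 2 (Interval).** *There are continuous functions $\underline D,\overline D:\mathcal S\times\mathcal Y\to\mathbb R$ and a number $\varepsilon_0>0$ such that, on $\mathcal S\times\mathcal C$,*

$$L+\varepsilon_0\leq\underline D\leq\overline D,\qquad\underline D\leq\mathbf B\underline D,\qquad\mathbf B\overline D\leq\overline D.$$

Let $\mathscr G$ be the set of sub-linear $D$ with $\underline D\leq D\leq\overline D$. The formula for $d$ defines a finite number $d(\overline D,\underline D)$, whether or not the bounds are homogeneous. Part (i) below is Theorem 2 of MPS.

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold.*

*(i) If $\underline D\leq D^*\leq\overline D$, then $\mathbf B$ has exactly one fixed point in $\mathscr G$, namely $D^*$. For all $D_0\in\mathscr G$ and $n\geq0$,*

$$d(\mathbf B^nD_0,D^*)\leq\rho^n\,d(D_0,D^*)\leq\rho^n\,d(\overline D,\underline D).$$

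*In particular, $\mathbf B^nD_0$ converges to $D^*$ in $d$.*

*(ii) If $\underline D$ and $\overline D$ are homogeneous, then the hypothesis of (i) holds automatically and $\mathbf B$ maps $\mathscr G$ into itself.*

*Proof.* (i) We have $\mathscr G\subset\mathscr H$ by Assumption 2, and $D^*\in\mathscr G$ by Lemma 1. Theorem 1 gives uniqueness and the first inequality. The second holds because $D_0$ and $D^*$ both lie between $\underline D$ and $\overline D$.

(ii) The two bounds and their images under $\mathbf B$ now belong to $\mathscr H$. Hence $\underline D\leq\mathbf B\underline D$ and $\mathbf B\overline D\leq\overline D$ hold everywhere. Monotonicity and Lemma 1 give $\mathbf B(\mathscr G)\subset\mathscr G$. Monotonicity also gives $\underline D\leq\mathbf B^n\underline D$ and $\mathbf B^n\overline D\leq\overline D$ for every $n$. Both sequences converge pointwise to $D^*$ by (5), so $\underline D\leq D^*\leq\overline D$. □

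**Remark 1.** Step 3 uses $M$ only as an upper bound for $b_1$. For $D_1,D_2\in\mathscr G$, it may be replaced by $\max_{\mathcal S\times\mathcal C}(\overline D-L)$. This recovers the particular modulus that MPS obtain in proving their Proposition 6.

### 4.3 Examples

The first example shows that the formula for $\rho$ is sharp. The second shows why a condition on $\mathscr P$ is needed.

**Example 1** (*Discounted payoffs*)**.** Suppose there is one shock, no backward-looking state and no constraint $H$. Let $\mathcal A=[-1,1]$, $W[a,v']=a+\delta v'$ and $\mathcal V=[-m,m]$, where $m=1/(1-\delta)$. Then

$$J^*(y;y')=|y|+\delta m|y-y'|.$$

For $u\geq0$, the operator $\mathbf B$ sends $D_u(y)=u|y|$ to $(1+\delta\min\{u,m\})|y|$. Assumption 1 holds with $L=0$ and any $\varepsilon\in(0,1)$. Here $M=m$, and Theorem 1 gives $D^*=D_m$. As $\varepsilon\uparrow1$, the modulus $\rho$ decreases to $\delta$. No modulus below $\delta$ is valid, since

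$$\frac{d(\mathbf BD_u,D^*)}{d(D_u,D^*)}=\frac{\ln\big(m/(1+\delta u)\big)}{\ln(m/u)}\longrightarrow\delta\qquad\text{as }u\uparrow m.\qquad\square$$

**Example 2** (*Restricted plans*)**.** Keep $\mathcal A$ and $W$ as in Example 1, but admit only the constant action plans $a\equiv1/2$ and $a\equiv-1/2$. Their payoffs form $\mathcal V=\{-m/2,m/2\}$. This set of plans is closed under continuation, which is the condition that MPS state. It is not closed under changes at a single history.

Taking $\theta=0$ in (2) gives $D^*(y)\leq m|y|/2$. Along the constant processes $(a,v')=\pm(1/2,m/2)$, the sum in (2) telescopes to $\pm my/2$ for every $\theta$. Thus $D^*(y)=m|y|/2$.

Now $J^*(y;y')=|y|+\delta m|y-y'|/2$. Assumptions 1 and 2 hold with $L=0$, $\varepsilon=\varepsilon_0=1/2$, $\underline D(y)=|y|/2$ and $\overline D(y)=m|y|$, and these bounds enclose $D^*$. Yet $\mathbf BD^*(y)=D^*(y)+|y|/2$, so $D^*$ is not a fixed point. □

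## 5 Conclusion

In the bounded dual problem of Section 2, a single function satisfying Assumption 1 puts a floor under current costs. Zero multipliers put a ceiling on updated values. The ratio of the floor to the ceiling determines a modulus of contraction, and the same two bounds place $D^*$ in the domain of that contraction. The theorem of MPS follows by restriction to their interval.

## Appendix

### A Proofs for Section 3

*Proof of Proposition 1.* Fix $x$ and $\theta$, and let $\Phi(x,\theta)$ denote the sum in (4). It converges absolutely by (1), and it bounds the supremum in (2) from above.

For the reverse inequality, start from any admissible $\pi$. On a finite set $F$ of histories, replace each $p_h$ by a choice that brings $J(x_h;q_h,p_h)$ arbitrarily close to $J^*(x_h;q_h)$. The remaining histories contribute a shortfall of at most

$$2\kappa\sum_{h\notin F}\delta^{|h|}(\|y_h\|+\|q_h\|),$$

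which is arbitrarily small for large $F$. This proves (4), and shows that $D^*<\infty$.

A dual process consists of a first choice $q\in\mathcal Q$ and an arbitrary continuation $\theta^{s'}\in\mathscr Q$ for each $s'\in\mathcal S$. Accordingly,

$$\Phi(x,\theta)=J^*(x;q)+\delta\sum_{s'\in\mathcal S}\Phi\big((s',y'(s')),\theta^{s'}\big).$$

Taking the infimum over each $\theta^{s'}$ separately, and then over $q$, gives $D^*=\mathbf BD^*$. □

*Proof of Lemma 1.* As a supremum of linear functions, $J^*$ is jointly homogeneous and convex in $(y,q)$. Also, each $(y_h,q_h)$ is linear in $(y,\theta)$. For fixed $s$, both (3) and (4) therefore have the form

$$g(y)=\inf_{z\in Z}f(y,z),$$

where $Z$ is a convex cone and $f$ is real-valued and has the relevant property jointly in $(y,z)$.

If $f$ is homogeneous, substituting $\lambda z$ for $z$ gives $g(\lambda y)=\lambda g(y)$ for $\lambda>0$. If $f$ is convex, then for $\lambda\in(0,1)$ and all $z_1,z_2\in Z$,

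$$g(\lambda y_1+(1-\lambda)y_2)\leq\lambda f(y_1,z_1)+(1-\lambda)f(y_2,z_2).$$

Taking infima over $z_1$ and $z_2$ shows that $g$ is convex. □
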